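# Identification of Linear Classifiers with a Finite Control Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unicycle with finitely many speeds and turning angles measures, at each step, on which side of an unknown line it stands. We ask how many steps it needs to identify the line to accuracy $e^{-k}$. With continuous controls and exact labels the answer is of order $k$. With a finite control set it depends on the arithmetic of the elementary turn $\omega$. We prove: (i) a lower bound of order $k^2/\log k$ for every $\omega$; (ii) an upper bound $k^{2+o(1)}$, also for noisy labels, under an explicit condition met by almost every $\omega$; (iii) the exact order $k^2$ when $e^{i\omega}$ is algebraic and not a root of unity; (iv) a characterization of the turns for which polynomially many steps in $k$ suffice.

## I. Introduction

### A. Motivation

In [1], Raghavan and Johansson pose the identification of a linear classifier as a motion planning problem. They state convergence for exact labels, without a rate, and leave convergence for noisy labels open. Their example is a unicycle whose speed is a multiple of $0.1$ m per step and whose turn is a multiple of $0.01$ rad or a right angle. Such an agent cannot take a short step. To sample a point very near the previous one, it must drive a polygon which almost closes.

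Active learning with a penalty on distance is studied in [2], where short moves are cheap. In [3], the reachable sets of quantized control systems are analyzed for density and discreteness. The closest quantitative work known to us is by Drogin and Hernández [4], who study the values at $e^{i\omega}$ of integer polynomials whose degree and absolute coefficients sum to at most $n$. For Diophantine $\omega$ they obtain values at all scales down to $\exp(-\Omega(\log^2n))$. For $\cos\omega\in\mathbb Q\setminus\frac12\mathbb Z$ they reach $\exp(-\Omega(n/\log^2n))$. For the agent of [1], the first bound leads to an identification time of $\exp(O(\sqrt k))$.

### B. Problem Considered

The agent is given four labelled points and collects one label per step. We seek the least number $T(\epsilon)$ of steps in which some feedback policy determines the slope and the intercept to accuracy $\epsilon=e^{-k}$.

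### C. Contributions

For the agent of [1] we prove
$$\frac{k^2}{\log k}\ \lesssim\ T(\epsilon)\ \lesssim\ k^2\lambda(k),\qquad \lambda(k)=\Big(\frac{\log k}{\log\log k}\Big)^3 .$$
Thus quantizing the controls essentially squares the identification time. Theorem 4.2 treats all turning angles.

The lower bound shows that, at most scales, a short manoeuvre yields only one bit. The upper bound steers the agent to within $e^{-k}$ of a nearby target in $O(k\lambda(k))$ steps, inside a disc of fixed radius. Extracting a polynomial of small Mahler measure and applying Dobrowolski's theorem is an idea of Konyagin [5]; see also [6]. We extract the polynomial from a sublattice of least determinant, which allows us to use the covering theorem of [7], [8].

### D. Outline

Section II defines the model. Section III contains the lower bounds and an approximation result. Section IV gives the algorithms and the main theorem. Examples and open questions are in Sections V and VI.

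For a polynomial $P$, we write $|P|_1,|P|_2$ for the norms of its coefficient vector and $\bar P$ for the polynomial with conjugate coefficients. Integrals are over the unit circle with normalized measure. The Mahler measure $M(P)=\exp\int\log|P|$ is multiplicative and is at least the modulus of the leading coefficient. It satisfies $|P|_1\le2^{\deg P}M(P)$. For algebraic $\alpha$, $M(\alpha)$ is the measure of its minimal polynomial over $\mathbb Z$. Euler's function is $\varphi$. Throughout, $k=\log(1/\epsilon)$ is large. Implied constants may depend on the model, but not on $\epsilon$ or the true classifier.

## II. Problem Formulation

### A. Deterministic Scenario

Write positions as $\zeta=x+iz$, and take the smallest positive speed as the unit of length. For integers $A,B\ge1$, the dynamics are
$$\theta(t+1)=\theta(t)+w(t),\qquad \zeta(t+1)=\zeta(t)+v(t)e^{i\theta(t+1)},$$
$$v(t)\in\{0,1,\dots,A\},\qquad w(t)\in\{0,\pm\omega,\dots,\pm B\omega\}\cup\{\pm\pi/2\}.$$
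The agent knows its state and observes $\operatorname{sgn}(z(t)-\rho x(t)-c)$, where $(\rho,c)$ is unknown.

The given points $p_1,p_2,p_3,p_4$ have labels $-1,1,1,-1$, and $\zeta(0)=p_1$. They form a strictly convex quadrilateral whose sides $p_1p_2$ and $p_4p_3$ have disjoint projections on the $x$ axis. The set $\Theta$ of parameters consistent with these labels is nonempty, open and bounded.

Put $\rho=\tan\psi$ with $|\psi|<\pi/2$, and $\gamma=c\cos\psi$. The label at $\zeta$ is then $\operatorname{sgn}(\nu(\zeta)-\gamma)$, where $\nu(\zeta)=\operatorname{Im}(e^{-i\psi}\zeta)$. We fix open intervals $\Psi,\Gamma$ such that all $(\psi,\gamma)\in\Psi\times\Gamma$ correspond to points of $\Theta$.

### B. Stochastic Scenario

Each observation is flipped, using fresh randomness, with probability at most $1-p<1/2$. This probability may depend on the position but not on the classifier. The case $p=1$ is the deterministic scenario.

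We define $T(\epsilon)$ as the least $m$ for which some $m$-step policy, possibly randomized, returns estimates with
$$\mathbb P\big(|\hat\rho-\rho|+|\hat c-c|\le\epsilon\big)\ge3/4\qquad\text{for all }(\rho,c)\in\Theta .$$

### C. The Turning Angle

Let $\alpha=e^{i\omega}$. We say that $\omega$ has *type* $a\ge0$ if, for some $K\ge1$,
$$|\alpha^q-1|\ge\big(K\varphi(q)^a\big)^{-\varphi(q)}\qquad\text{for all }q\ge1. \tag{1}$$
Since $\log q\lesssim\varphi(q)$, type $0$ holds whenever $\omega/\pi$ is irrational and not a Liouville number.

If $\alpha$ is algebraic of degree $D$, we use Liouville's inequality [9, Ch. 3]. For $P\in\mathbb Z[i][X]$ with $P(\alpha)\ne0$,
$$|P(\alpha)|\ge|P|_1^{-2D}M(\alpha)^{-2\deg P}. \tag{2}$$
By Kronecker's theorem, $M(\alpha)>1$ unless $\alpha$ is a root of unity.

## III. Analysis of the Problem

### A. Information Gained by Short Manoeuvres

Let $W_n$ be the set of values $P(\alpha)$, where $P$ is a Laurent polynomial over $\mathbb Z[i]$ with exponents in $[-Bn,Bn]$ and $|P|_1\le An$. Along any trajectory,
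$$\zeta(t')-\zeta(t)\in e^{i\theta(t)}W_n\qquad(t\le t'\le t+n). \tag{3}$$

Put $b=\lceil k^{10}\rceil$ and $J=\lfloor k/(2\log b)\rfloor$, and let $1\le n\lesssim k$. A scale $j\in\{1,\dots,J\}$ is *hit in direction* $\chi$ if some $\xi\in W_n$ satisfies
$$b^{-j-1}<|\operatorname{Im}(e^{i\chi}\xi)|\le b^{-j}.$$
The scale is *frequent* if this has probability at least $k^{-5}$ for uniformly random $\chi$, and *rare* otherwise. For fixed $\xi\ne0$ we have
$$\mathbb P_\chi\big(|\operatorname{Im}(e^{i\chi}\xi)|\le t\big)\le t/|\xi|. \tag{4}$$

**Lemma 3.1.** *The number $F$ of frequent scales is at most $270Bn$. If $\alpha$ is algebraic, then also $F\le12Bn\log M(\alpha)/\log b+O(1)$.*

*Proof.* Let $j$ be frequent. A vector which hits $j$ lies in a shell $b^{-r-1}<|\xi|\le b^{-r}$ with $-1\le r\le j$. Choose a shell whose vectors hit $j$ with probability at least $k^{-6}$, and put $I_j=\{r-1,\dots,j+1\}$. We construct a set $Y_j$ in the disc of radius $b^{-\min I_j}$ about $0$, with mutual distances at least $b^{-\max I_j}$ and with $|Y_j|\ge b^{|I_j|/6}$.

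If $j-r\le2$, take $Y_j=\{0,\xi,\dots,(b-1)\xi\}$ for any $\xi\in W_n$ in the shell.

If $j-r\ge3$, take a maximal $b^{-j}$-separated subset of the part of $W_n$ in the shell. Whenever that part hits $j$, some $y\in Y_j$ has $|\operatorname{Im}(e^{i\chi}y)|\le2b^{-j}$. By (4), $k^{-6}\le2|Y_j|b^{r+1-j}$. Hence $|Y_j|\ge b^{j-r-2}\ge b^{|I_j|/6}$.

Select disjoint intervals $I_j$ greedily, longest first. Their threefold enlargements cover all frequent scales, so their total cardinality is at least $F/3$. Form sums by taking one element from each selected $Y_j$. These sums are distinct. Indeed, at the first interval $I$ where two choices differ, the terms differ by at least $b^{-\max I}$, while all later terms contribute at most $2b^{-\max I}/(b-1)$.

Each sum is the value of a Laurent polynomial with $2Bn+1$ Gaussian integer coefficients of modulus at most $JbAn\le b^2$. There are at most $b^5$ choices for each coefficient. Thus $b^{F/18}\le b^{5(2Bn+1)}$, which gives the first bound.

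If $\alpha$ is algebraic, (2) shows that distinct points of $W_n$ are at least $\eta=(2An)^{-2D}M(\alpha)^{-4Bn}$ apart. Hence $|W_n|\le(3An/\eta)^2$, and nonzero points have modulus at least $\eta$. By (4), a frequent $j$ satisfies $k^{-5}\le9A^2n^2\eta^{-3}b^{-j}$. Taking logarithms gives the second bound. ∎

**Proposition 3.2.** *If $F\le J/2$, then $T(\epsilon)>kn/10$.*

*Proof.* Let $m=\lfloor kn/10\rfloor$. Only $O(m)$ headings $\theta$ are reachable in $m$ steps, and $mJk^{-5}\to0$. We can therefore fix $\psi\in\Psi$ such that no rare scale is hit in any of the directions $\theta-\psi$.

Call the intervals $(lb^{-j},(l+1)b^{-j})$, $l\in\mathbb Z$, the cells of level $j$. Draw $\gamma$ uniformly from a cell of level $1$ inside $\Gamma$, and let $E_j$ be its cell of level $j$. Condition on the randomness of the policy and of the noise. Each control is then a function of the past true labels. Let the agent stand still after time $m$.

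Call $\nu(\zeta(t))$ the query at time $t$, and let $\tau_j\le\infty$ be the first time at which the query lies in $E_j$. Then $\tau_j\le\tau_{j+1}$. The true label of a query outside $E_j$ is determined by $E_j$. Hence so are $\tau_j$ and the trajectory up to $\tau_j$.

Fix a rare $j$, and condition on $E_j$ with $\tau_j<\infty$. Divide the times from $\tau_j$ on into blocks of length $n$. By (3) and the choice of $\psi$, two queries in $E_j$ from the same block differ by at most $b^{-j-1}$. Call a block *lucky* if its first query in $E_j$ exists and is within $2b^{-j-1}$ of $\gamma$. In an unlucky block, all queries in $E_j$ have the same true label, and none lies in $E_{j+1}$.

There are thus at most $2^l$ histories consisting of $l$ unlucky blocks. Each determines the first query in $E_j$ of the next block, if there is one. Let $L=\lfloor\frac12\log_2b\rfloor$. The probability that one of the first $L$ blocks is lucky is at most $2^L\cdot4/b\le4k^{-5}$. Outside this event, $\tau_{j+1}\ge\tau_j+Ln$.

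Summing over the rare scales gives, with probability $1-o(1)$,
$$\tau_{J+1}\ge\frac{JLn}2=(1+o(1))\frac{kn}{8\log2}>m .$$
When $\tau_{J+1}>m$, the estimate is a function of $E_{J+1}$. It is then $\epsilon$-accurate with conditional probability at most $2\epsilon b^{J+1}\le2b\sqrt\epsilon$. So the average success probability of any policy is $o(1)$. ∎

### B. Turns Close to Rational Multiples of $\pi$

**Proposition 3.3.** *There is a constant $C$ with the following property. Let $\beta$ be any root of unity, let $[\mathbb Q(i,\beta):\mathbb Q]=2(g+1)$, and let $m\ge1$. If*
$$\epsilon+m^2|\alpha-\beta|\le C^{-1}(Cm)^{-g},$$
*then $T(\epsilon)>m$.*

*Proof.* Fix a nonzero Gaussian integer $G$ with $\psi=\theta(0)+\arg G\in\Psi$ modulo $2\pi$. Every query reachable in $m$ steps has the form
$$\nu(p_1)+\operatorname{Im}(\bar GP(\alpha))/|G|,$$
with $P$ as in the definition of $W_m$. Replacing $\alpha$ by $\beta$ changes this by at most $ABm^2|\alpha-\beta|$.

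The numbers $2\operatorname{Im}(\bar GP(\beta))$ are algebraic integers in a real field of degree $g+1$, and their conjugates have modulus at most $2|G|Am$. Taking the norm of a difference shows that distinct ones are at least $(4|G|Am)^{-g}$ apart.

For $C$ large, $\Gamma$ therefore contains a closed interval of length $3\epsilon$ with no reachable query. Its endpoints produce identically distributed observations, and no estimate is accurate for both. ∎

### C. Approximation by Polynomial Values

We use three known facts. The determinant of a lattice is its covolume in its real span, and $\det\{0\}=1$.

**(F1)** Sublattices of a Euclidean lattice satisfy $\det(\mathcal M+\mathcal M')\det(\mathcal M\cap\mathcal M')\le\det\mathcal M\det\mathcal M'$ [10].

**(F2)** If $\mathcal L$ has rank $r$ and every sublattice has determinant at least $\det\mathcal L$, then its covering radius is at most $C\sqrt r$, with $C$ absolute.

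For stable lattices (those with, in addition, $\det\mathcal L=1$), Regev and Stephens-Davidowitz [7, §6] deduce (F2) from the slicing conjecture, which Klartag and Lehec proved [8]. In general, the successive quotients of the canonical filtration [10] are stable lattices dilated by increasing factors. The hypothesis makes the last factor at most $1$. The squared covering radius is at most the sum of those of the quotients, and (F2) follows.

**(F3)** For large $N$, a nonzero algebraic number $\beta$ of degree at most $N$ is either a root of unity or satisfies $\log M(\beta)\gtrsim1/\lambda(N)$, with an absolute constant [11].

**Lemma 3.4.** *Let $\omega$ have type $a$. There is $K_1\ge1$ such that $|R(\alpha)|\ge(K_1d^{2a})^{-d}$ whenever $d\ge1$ and $R\in\mathbb Z[i][X]$ is nonzero, has degree at most $d$, and vanishes only at $0$ or roots of unity.*

*Proof.* Let $\Phi_q$ be the cyclotomic polynomial and $\mu$ the Möbius function. Then
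$$\frac{X^q-1}{\Phi_q(X)}=\pm\prod_{e\mid q,\ e<q}(1-X^e)^{-\mu(q/e)} .$$
Expanded as a power series and truncated below degree $q$, each factor has $\ell^1$ norm at most $q$. There are $q^{o(1)}$ factors, so the left side has $\ell^1$ norm at most $C^{\varphi(q)}$. By (1), $|\Phi_q(\alpha)|\ge(CK\varphi(q)^a)^{-\varphi(q)}$.

The polynomial $R\bar R$ is a nonzero integer times a product of copies of $X$ and cyclotomic polynomials, of total degree at most $2d$. Dividing $R$ by its leading coefficient does not increase $|R(\alpha)|$ and makes $|\bar R(\alpha)|\le2^d$. Hence $|R(\alpha)|\ge2^{-d}(CK(2d)^a)^{-2d}$. ∎

**Proposition 3.5.** *Put $H(k)=k^{1+2a}\lambda(k)$ if $\omega$ has type $a$, or $H(k)=k$ if $\alpha$ is algebraic and not a root of unity. For every $|\xi|\le1$ there is $P=\sum_{j<n}a_jX^j\in\mathbb Z[i][X]$ whose partial sums $S_j=\sum_{l\le j}a_l\alpha^l$ satisfy*
$$|P(\alpha)-\xi|\le\epsilon,\qquad n+\sum_{j<n}|S_j|\lesssim H(k).$$

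*Proof.* Put $\delta=\epsilon^2$, $\ell=\log(1/\delta)=2k$ and $u=\sqrt{1-\delta^2}\,\alpha$, so that $|u-\alpha|\le\delta^2$. The parameters $s\ge4$ and $N>\ell$ are chosen in Step 4.

*Step 1: a shift-invariant norm.* For $P\in\mathbb C[X]$ let $\tilde P=(P-P(u))/(X-u)$. On the unit circle, $1/(X-u)$ has only negative frequencies and has $L^2$ norm $1/\delta$. Therefore
$$\|P\|^2:=\int\frac{|P|^2}{|X-u|^2}=|\tilde P|_2^2+\delta^{-2}|P(u)|^2. \tag{5}$$
Multiplication by $X$ and by $i$ are isometries. Since $M(X-u)=1$, Jensen's inequality gives $\|P\|\ge M(P)$.

Let $\mathcal L_n$ be the lattice of polynomials over $\mathbb Z[i]$ of degree less than $n$, with the norm $\|\cdot\|/s$. A submodule with $\mathbb Z[i]$-basis $P_1,\dots,P_r$ has determinant
$$s^{-2r}\prod_{j=1}^r\operatorname{dist}\big(P_j,\operatorname{span}_{\mathbb C}(P_1,\dots,P_{j-1})\big)^2, \tag{6}$$
where distances are taken in $\|\cdot\|$. This expression is unchanged by reordering the basis and by unitriangular complex changes of basis. By (5), the polynomials $1$ and $(X-u)X^j$ are orthogonal, with norms $1/\delta$ and $1$. Thus
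$$\det\mathcal L_n=s^{-2n}\delta^{-2}. \tag{7}$$
Every submodule of rank $r$ has a basis with strictly increasing degrees. For this basis each distance in (6) is at least $1$, because $\|P\|\ge M(P)$. So the submodule has determinant at least $s^{-2r}$.

*Step 2: the sublattice of least determinant.* Only finitely many sublattices have determinant at most $1$, so the least determinant is attained. By (F1), the sum of two minimizers is a minimizer. Let $\mathcal M_n\subseteq\mathcal L_n$ be the largest one. It is primitive, and by uniqueness it is invariant under $i$. Write its rank over $\mathbb Z[i]$ as $n-d_n$. Comparing its determinant with (7) gives
$$s^{d_n}\le1/\delta,\qquad\text{so}\qquad d_n\le\ell. \tag{8}$$

By minimality, $\det(\mathcal M_n\cap\mathcal M_{n+1})\ge\det\mathcal M_n$. Then (F1) shows that $\mathcal M_n+\mathcal M_{n+1}$ is a minimizer in $\mathcal L_{n+1}$, so $\mathcal M_n\subseteq\mathcal M_{n+1}$. The same argument applies to the isometric copy $X\mathcal L_n\subseteq\mathcal L_{n+1}$. Hence
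$$\mathcal M_n+X\mathcal M_n\subseteq\mathcal M_{n+1}.$$
For $n>\ell$ we have $\mathcal M_n\ne0$. Looking at the top degree shows that the left side has larger rank than $\mathcal M_n$, so $d_{n+1}\le d_n$. By (8), there is $n\in[N,N+\ell]$ with $d_{n+1}=d_n$. Fix this $n$, and put $d=d_n$ and $r=n-d$.

*Step 3: the structure of $\mathcal M_n$.* Its span $V$ over $\mathbb Q(i)$ satisfies $\dim(V+XV)=r+1$. Any $r$-dimensional space of polynomials with this property has a basis $R,XR,\dots,X^{r-1}R$. This is clear for $r=1$. For $r>1$, the space $V'=\{P\in V:XP\in V\}$ has dimension $r-1$. The space $V'+XV'\subseteq V$ is strictly larger than $V'$, so it equals $V$, and induction applies to $V'$.

Choose $R$ primitive in $\mathbb Z[i][X]$. By Gauss's lemma the above basis is a basis of $\mathcal M_n$, and $\deg R\le d$. We estimate (6) in two ways.

For the basis $X^jR$, each distance is the norm of $R$ times a monic polynomial, so it is at least $M(R)$. Alternatively, list $(X-u)X^jR$ for $0\le j\le r-2$, followed by $R$. The first $r-1$ distances are at least $1$. The last is at least $|R(u)|/\delta$ by (5), since the preceding polynomials vanish at $u$. As $\det\mathcal M_n\le\det\mathcal L_n$, we obtain
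$$M(R)^r\le1/\delta,\qquad s^d|R(u)|\le1. \tag{9}$$
In particular, $R\bar R\in\mathbb Z[X]$ has degree at most $2\ell$ and
$$\log M(R\bar R)\le2\ell/(N-\ell). \tag{10}$$

*Step 4: $d=0$.* Suppose that $d\ge1$.

If $\omega$ has type $a$, take $s=4K_1\ell^{2a}$ and $N=\lceil C\ell\lambda(\ell)\rceil$ with $C$ large. By (10) and (F3), each root $\beta$ of $R$ is $0$ or a root of unity. In both cases $|u-\beta|\ge|u|\,|\alpha-\beta|$; for $|\beta|=1$ this follows from $|u-\beta|^2=(1-|u|)^2+|u|\,|\alpha-\beta|^2$. Since $|u|\ge1/2$, Lemma 3.4 gives $s^d|R(u)|\ge2^d$, contradicting (9).

In the algebraic case, put $K_2=(2M(\alpha))^{2D+2}$ and $s=4K_2$. Let $N$ be the least integer exceeding $\ell+2\ell/\log M(\alpha)$. By (10), $M(R\bar R)<M(\alpha)$. Hence $R(\alpha)\ne0$ and $|R|_1\le(2M(\alpha))^d$. By (2) and (8),
$$|R(\alpha)|\ge K_2^{-d},\qquad|R(u)-R(\alpha)|\le\delta^2d|R|_1\le s^{-2d}K_2^d=(16K_2)^{-d}.$$
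So $s^d|R(u)|\ge4^d/2$, again contradicting (9).

Thus $\mathcal M_n=\mathcal L_n$. In both cases $sn\lesssim H(k)$.

*Step 5: covering.* Apply (F2) to $\mathcal L_n$ and the constant polynomial $\xi$. By (5), some $P\in\mathcal L_n$ satisfies
$$|\tilde P|_2\lesssim s\sqrt n,\qquad|P(u)-\xi|\lesssim s\sqrt n\,\delta .$$
It follows that $|\tilde P|_1\lesssim sn$, and hence $|P|_1\lesssim sn$. Replacing $u$ by $\alpha$ changes the value of $P$ by at most $n\delta^2|P|_1$. Since $s$ and $n$ are polynomially bounded in $k$, we get $|P(\alpha)-\xi|\le\epsilon$.

The coefficients of $\tilde P$ are $\tilde a_j=\sum_{l>j}a_lu^{l-j-1}$. Therefore $|S_j|\le|P(\alpha)|+|\tilde a_j|+n\delta^2|P|_1$. Summing gives $\sum_j|S_j|\lesssim sn$. ∎

## IV. Algorithms

### A. Steering

**Proposition 4.1.** *Let a target lie within distance $1$ of the agent.*

*(a) Under either hypothesis of Proposition 3.5, the agent can come within $\epsilon$ of it in $O(H(k))$ steps, staying within distance $3$ of its starting point.*

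*(b) If $i$ and $\alpha$ generate a group of finite order $q>4$, put $g=\varphi(q)/2-1$. Then $O(\epsilon^{-1/g})$ steps suffice, within a bounded distance of the starting point.*

*Proof.* We may assume that the agent starts at $0$ with heading $0$. Let $\xi$ be the target.

(a) Say that the agent is in *frame* $j$ if its direction is $\alpha^j$ times a power of $i$. In this frame, each of the unit moves $\pm\alpha^j,\pm i\alpha^j$ takes at most two steps. Passing to frame $j\pm1$ takes one step with $v=0$.

Take $P$ from Proposition 3.5. At the start of phase $j$, the agent will be in frame $j$ at a point $\zeta$ with
$$|\zeta|\le1,\qquad S_j-\zeta\in\alpha^j\mathbb Z[i].$$
This holds for $j=0$. In phase $j$ the agent makes $O(1+|S_j|)$ unit moves of frame $j$ which sum to $S_j-\zeta$.

If $j<n-1$, each of these moves is followed by a correction. The agent passes to frame $j+1$ and moves coordinatewise toward the origin until both its coordinates in that frame have modulus at most $1/2$. It then returns to frame $j$. A correction uses at most four unit moves and does not increase the distance to the origin, which is at most $2$. The phase ends in the unit disc at a point of $S_j+\alpha^{j+1}\mathbb Z[i]$. After passing to frame $j+1$, the agent satisfies the condition for phase $j+1$.

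In the last phase the agent moves coordinatewise to $S_{n-1}=P(\alpha)$, with both coordinates at most $2$ in modulus. The total time is $O(n+\sum_j|S_j|)$.

(b) The field $\mathbb Q(i,\alpha)$ has embeddings $\sigma_0=\mathrm{id},\sigma_1,\dots,\sigma_g$, up to conjugation. Dirichlet's unit theorem gives a unit $\eta$ with $|\eta|\asymp\epsilon$ and $|\sigma_l\eta|\asymp\epsilon^{-1/g}$ for $l\ge1$. Choose an integer $y$ of the field with $(\sigma_ly)_l$ at bounded distance from $(\xi/\eta,0,\dots,0)$.

Then $|\eta y-\xi|\lesssim\epsilon$. The coordinates of $\eta y$ in an integral basis of $q$th roots of unity are $O(\epsilon^{-1/g})$, and a unit move along any such root takes $O(1)$ steps. Order the moves so as to follow the segment from $0$ to $\eta y$ in coordinate space at bounded distance. The position then stays bounded. Rescaling $\epsilon$ by a constant finishes the proof. ∎

### B. Identification

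By compactness and strict convexity, the lines of $\Theta$ cross $p_1p_2$ and $p_4p_3$ at angles bounded away from zero. Also, $(\rho,c)$ is a Lipschitz function of the two crossing points. The following procedure uses a small constant $\kappa>0$ and a large constant $C$.

**Algorithm 1.** For each of the sides $p_1p_2$ and $p_4p_3$, let $I$ be that side. Repeat the following until $|I|\le\kappa\epsilon$.

1. Follow the segment to the midpoint of $I$ through nearest points of the current frame's unit grid.
2. Use Proposition 4.1 to come within $\kappa|I|$ of the midpoint.
3. Stand still for $\lceil Ck\rceil$ steps and take the majority label.
4. Delete the quarter of $I$ which is nearest to the vertex carrying that label.

Return the line through the two final midpoints.

**Theorem 4.2.** *In both scenarios, the following hold as $\epsilon=e^{-k}\to0$.*

*(i) For every $\omega$, $T(\epsilon)\gtrsim k^2/\log k$.*

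*(ii) If $\omega$ has type $a$, then $T(\epsilon)\lesssim k^{2+2a}\lambda(k)$.*

*(iii) If $\alpha$ is algebraic and not a root of unity, then*
$$\frac{k^2}{2000\,B\log M(\alpha)}\le T(\epsilon)\lesssim k^2 .$$

*(iv) If $i$ and $\alpha$ generate a group of finite order $q$, then $T(\epsilon)\asymp\epsilon^{-2/(\varphi(q)-2)}$ for $q>4$, and $T(\epsilon)=\infty$ for $q=4$.*

*(v) $T(\epsilon)$ is bounded by a power of $k$ if and only if $\omega$ has type $a$ for some finite $a$.*

*The upper bounds are attained with failure probability at most $\epsilon$. In (ii) and (iii), the agent stays within distance $4$ of the quadrilateral.*

*Proof.* We first analyze Algorithm 1. If the crossing point is in the middle half of $I$, either deletion retains it. Otherwise, for $\kappa$ small, the sampled point has the same nonzero true label as the midpoint, and a correct majority retains the crossing point. There are $O(k)$ rounds. By Hoeffding's inequality, all the relevant majorities are correct with probability at least $1-\epsilon$, and the output is then $\epsilon$-accurate.

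Instructions 1 and 3 take $O(k^2)$ steps in total. Instruction 2 takes $O(kH(k))$ steps in total in (ii) and (iii). In (iv) its costs form a geometric series of sum $O(\epsilon^{-1/g})$. This proves the upper bounds. The distance bound follows from Proposition 4.1(a).

For the lower bound in (i), take $n=\lfloor J/(540B)\rfloor$. For that in (iii), take $n=\lfloor k/(100B\log M(\alpha))\rfloor$. In each case Lemma 3.1 gives $F\le J/2$, and Proposition 3.2 applies. The lower bounds in (iv) follow from Proposition 3.3 with $\beta=\alpha$.

It remains to prove necessity in (v). By (iv) we may assume that $\alpha$ is not a root of unity. For $q\ge2$ write
$$|\alpha^q-1|=\exp(-\Lambda_q\varphi(q)\log q).$$
If $\omega$ has no finite type, then $\Lambda_q\to\infty$ along a subsequence, because $q\le2\varphi(q)^2$. Along this subsequence take $\epsilon=|\alpha^q-1|$, and let $\beta$ be the $q$th root of unity nearest to $\alpha$. Then $|\alpha-\beta|\le\epsilon$ and $g<\varphi(q)$. For any fixed $h>0$ and $m=\lceil k^h\rceil$,
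$$\varphi(q)\log(Cm)\lesssim_h\varphi(q)(\log\Lambda_q+\log q)=o(k).$$
Proposition 3.3 gives $T(\epsilon)>k^h$ for all sufficiently large $q$ in the subsequence. ∎

For type $0$, run Algorithm 1 successively with $\epsilon=\exp(-2^j)$, $j=1,2,\dots$ By the Borel–Cantelli lemma, almost surely only finitely many runs fail. The estimates from noisy labels therefore converge almost surely, with error $\exp(-\Omega(\sqrt m/\log^{3/2}m))$ after $m$ steps.

## V. Examples

The agent of [1] has $A=20$, $B=157$ and $\omega=0.01$, with unit length $0.1$ m. Since $\pi$ is not a Liouville number [12], $\omega$ has type $0$. The best accuracy after $m$ steps is thus $\exp(-m^{1/2+o(1)})$, with or without noise. It is attained within $0.4$ m of the quadrilateral.

If turns are instead quantized in whole degrees, then $q=360$ and the best accuracy is of order $m^{-1/47}$. For $\omega=\pi/4$ it is of order $1/m$. For $\omega=\pi/2$ identification is impossible, so a convergence theorem in the setting of [1] needs some hypothesis on the control set.

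For $\cos\omega=3/5$ we have $M(\alpha)=5$, and the best accuracy is $\exp(-\Theta(\sqrt m))$.

Finally, let $\alpha$ be a conjugate of modulus one of a Salem number $\sigma$, so that $M(\alpha)=\sigma$. By (iii), a bound on $\limsup T(\epsilon)/k^2$ which is uniform over these angles would keep Salem numbers away from $1$. This is a case of Lehmer's problem.

## VI. Conclusion and Future Work

With a finite control set, each further bit of the classifier costs a manoeuvre whose length is roughly the number of bits already known. The identification time is $k^{2+o(1)}$ for all turns of type $0$, and it is polynomial in $k$ exactly for turns of finite type.

For transcendental $\alpha$ of type $0$, a logarithmic gap remains between our bounds. Lehmer's conjecture, used in place of (F3), would remove the factor $\lambda(k)$. The steering manoeuvres can be found by a finite search, but we have not shown that they can be computed in polynomial time. We have also not determined whether the greedy policies of [1] converge for this agent.
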